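\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsthm,amssymb,amsfonts,amsmath}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{property}{Property}[section]
\newdefinition{rmk}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\an}{\mathsf a}

\begin{document}
\begin{frontmatter}

\title{Optimal Resource Allocation for a Long Tandem Queueing System with Small Holding Costs: the Dyson Rule and the Sine Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $n$ identical exponential nodes in tandem with Poisson arrivals. A controller chooses the service rates so as to minimize the long-run average of a smooth, strongly convex resource cost plus a holding cost $h$ per customer. We solve this Markov decision problem asymptotically as $n\to\infty$ and $h\to0$, at any relative speed. We find the exact constant in the optimal cost and give explicit policies that approach it. Under every asymptotically optimal policy, the scaled queue lengths around a typical node converge to the gaps of the sine process of random matrix theory, and the centered and scaled service rates converge to the drift of Dyson's Brownian motion. In the same limit, if each node sees only its own queue, the cost in excess of the fluid cost is larger by the factor $1.3204\ldots$. If it sees the queues within a fixed distance $r$, the relative loss lies between constant multiples of $(r+1)^{-2}$ and $(r+1)^{-2/3}$.
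\end{abstract}

\begin{keyword}
Markov decision problem \sep Tandem system \sep Average costs \sep Decentralized control \sep Sine process
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec1}

We study $n$ queues in series whose service rates are chosen dynamically. Faster service consumes more resource, waiting customers incur holding costs, and the long-run average of the two is to be minimized. Production lines and multi-hop links with adjustable power are standard examples.

For one node the problem is well understood. George and Harrison (2001) gave an essentially explicit solution. For strictly convex costs, a mean queue length $L$ requires an extra cost of order $L^{-2}$. This square-root law goes back to Berry and Gallager (2002); see Vineeth and Mukherji (2013) for exponential queues, and Kim and Randhawa (2018) and Qu and Varma (2026) for controlled arrivals. For several nodes the results are mostly qualitative or numerical. Rosberg et al.\ (1982) obtained a switching curve for two nodes, and Weber and Stidham (1987) proved monotonicity of the optimal rates for any number of nodes. Ata et al.\ (2023) solve related drift control problems in high dimensions with neural networks. We know of no formula, even an asymptotic one, for the optimal policy of a line with strictly convex costs.

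Our starting point is the two-node model of Liu et al.\ (2015), in which the resource given to a node depends only on that node's queue. They ask what happens when decisions may depend on all queues, and when there are $n$ nodes. We answer the two questions together for a long line of identical nodes with a small holding cost $h$. Let $\lambda$ be the arrival rate and $c(\mu)$ the cost of the rate $\mu$. Suppose that $c$ lies strictly above its tangent at $\lambda$ and has curvature $\kappa>0$ there. As $n\to\infty$ and $h\to0$, the optimal cost per node is
\[
c(\lambda)+\Big(\frac32+o(1)\Big)\Big(\frac{\pi^2\kappa\lambda^2}{3}\Big)^{1/3}h^{2/3}
\]
(Theorem \ref{thm1}). At a typical node $i$, every asymptotically optimal policy uses the rate
\begin{equation}\label{rule}
\mu_i\approx\lambda+\lambda\sum_{d\ge1}\Big(\frac1{x_{i+1}+\dots+x_{i+d}}-\frac1{x_i+\dots+x_{i-d+1}}\Big),
\end{equation}
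where the $x_j$ are the queue lengths; the precise sense is given in Theorem \ref{thm2}. We call \eqref{rule} the Dyson rule. It contains neither $c$ nor $h$. The scaled queue lengths have, in the limit, the joint law of the bulk eigenvalue spacings of the Gaussian unitary ensemble (GUE). Finally, the information restriction of Liu et al.\ raises the $h^{2/3}$ term by $32\%$, and the loss from seeing only $r$ neighbors on each side decays polynomially in $r$ and no faster (Theorem \ref{thm3}). In the networked linear-quadratic problems of Shin et al.\ (2023), by contrast, this loss decays exponentially.

Several ingredients come from elsewhere. The link between quadratic control costs and ground state energies is classical (Donsker and Varadhan, 1975; Holland, 1977). So are the correspondence between impenetrable particles and free fermions (Girardeau, 1960), the Fourier bound on their energy (Li and Yau, 1983), and quasi-reversibility (Kelly, 1979). The sum in \eqref{rule} is the drift of the particle system of Dyson (1962) and Spohn (1987).

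The closest earlier results concern models with a built-in exact solution. Baik et al.\ (2006) and Popkov et al.\ (2010) obtain random matrix laws for particles conditioned not to meet, or to carry a very large current. Carmona et al.\ (2020) construct Brownian games whose equilibrium is Dyson's motion. Random matrices also describe departure times in uncontrolled tandems (O'Connell, 2003), and Erbar et al.\ (2021) characterize the sine process by a different variational principle. Our system has no such solution: the cost is general, the rates are bounded, and the input cannot be controlled. We therefore need estimates that hold for all policies uniformly in $n$, and a construction that absorbs the Poisson input at negligible cost.

Section \ref{sec2} describes the model, and Section \ref{sec3} derives the balance equation and its limit. Section \ref{sec4} contains the main results, and Section \ref{sec5} concludes. The longer proofs are in Appendices A--D.

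\section{Model Description}\label{sec2}

Customers arrive at node 1 in a Poisson stream of rate $\lambda$ and visit nodes $1,\dots,n$ in order. Each node has one queue of unlimited size. A node that is allocated $a\in[0,a_{\max}]$ units of resource serves at exponential rate $\mu(a)$, where $\mu(\cdot)$ is continuous and strictly increasing, $\mu(0)=0$, and $\bar\mu=\mu(a_{\max})>\lambda$. We take the rate itself as the action. An empty node is given rate $0$. There are two costs.

(1) Resource cost: a node working at rate $\mu$ costs $c(\mu)$ per unit time, where $c$ is continuous and increasing on $[0,\bar\mu]$ and $c(0)=0$.

(2) Holding cost: each customer costs $h>0$ per unit time.

The following assumption is in force throughout.

\medskip\noindent\textbf{Assumption A.} \emph{The function $c$ is differentiable at $\lambda$. The remainder $\tilde c(\mu)=c(\mu)-c(\lambda)-c'(\lambda)(\mu-\lambda)$ is positive for $\mu\ne\lambda$, and $\tilde c(\mu)/(\mu-\lambda)^2\to\kappa/2\in(0,\infty)$ as $\mu\to\lambda$.}
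\medskip

It holds, with $\kappa=c''(\lambda)$, for every convex $c$ with $0<c''(\lambda)<\infty$. An example is $c(\mu)=\mu^\alpha$ with $\alpha>1$.

The state is the vector $x\in\Z_+^n$ of queue lengths. Let $e_1,\dots,e_n$ be the unit vectors, $e_0=e_{n+1}=0$, and $d_i=e_{i+1}-e_i$. An arrival changes the state by $d_0$, and a service at node $i$ changes it by $d_i$.

The cost of a policy is the upper limit of its expected cost per unit time, starting from the empty state. Let $g^*$ be the infimum over all nonanticipating policies. A \emph{policy of radius $r$} is a stationary policy $f=(f_1,\dots,f_n)$ under which the chain is irreducible and positive recurrent, and in which the rate $f_i(x)$ depends only on the $x_j$ with $|j-i|\le r$. Let $g^{(r)}$ be the infimum over these policies. Radius $0$ is the class of Liu et al.\ (2015).

The data $\lambda,\bar\mu,c$ are fixed. In the theorems, limits are taken along an arbitrary sequence of pairs $(n,h)$ with $n\to\infty$ and $h\to0$. The letter $C$ denotes a positive constant that may change from line to line.

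\section{Optimization problem and balance equation}\label{sec3}

A \emph{steady state} is a random pair $(X,M)$ in $\Z_+^n\times[0,\bar\mu]^n$ such that $\E X_i<\infty$, $M_i=0$ whenever $X_i=0$, and, with $M_0=\lambda$,
\begin{equation}\label{bal}
\sum_{i=0}^n\E\big[M_i\,(F(X+d_i)-F(X))\big]=0\qquad\text{for all bounded }F.
\end{equation}
Its cost is $g=\sum_{i=1}^n\E[c(M_i)+hX_i]$. Under any policy of finite cost, the time-averaged laws of the state and action are tight. By Dynkin's formula and Fatou's lemma, each limit point is a steady state that costs no more than the policy. We call it a steady state of that policy.

Taking $F=\min(x_i,R)$ and $R\to\infty$ in \eqref{bal} gives $\E M_i=\lambda$ for all $i$. Hence $\E c(M_i)=c(\lambda)+\E\tilde c(M_i)$. Put
\[
L=\Big(\frac{\pi^2\kappa\lambda^2}{3h}\Big)^{1/3},\qquad Z_i=\frac{X_i}L,\qquad U_i=\frac{L(M_i-\lambda)}\lambda,\qquad\theta=\frac{2\pi^2}3 .
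\]
The normalized cost is
\begin{equation}\label{J}
J=\frac\theta{hL}\Big(\frac gn-c(\lambda)\Big)=\frac1n\sum_{i=1}^n\E\big[q_L(U_i)+\theta Z_i\big],
\end{equation}
where $q_L(u)=2L^2\tilde c(\lambda+\lambda u/L)/(\kappa\lambda^2)$. By Assumption A, $C^{-1}u^2\le q_L(u)\le Cu^2$, and $q_L(u)\to u^2$ locally uniformly as $L\to\infty$. We write $J^*$ and $J^{(r)}$ for the normalized values of $g^*$ and $g^{(r)}$.

To obtain bounds that are uniform in $n$, we look at $k$ consecutive queues and the $k+1$ streams that enter or leave them. On $\R^k$ let $D_j=\partial_{j+1}-\partial_j$ for $0\le j\le k$, with $\partial_0=\partial_{k+1}=0$. A \emph{window} of length $k$ is a random vector $(Z_1,\dots,Z_k;U_0,\dots,U_k)$ with $Z_j\ge0$ such that
\begin{equation}\label{win}
\sum_{j=0}^k\E\Big[\frac12D_j^2F(Z)+U_jD_jF(Z)\Big]=0\qquad\text{for all }F\in C_c^\infty(\R^k),
\end{equation}
and whose cost $W=\sum_{j=0}^k\E U_j^2+\theta\sum_{j=1}^k\E Z_j$ is finite.

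\begin{lem}\label{lem1}
Take a sequence of steady states with $L\to\infty$, and indices $I\in\{0,\dots,n-k\}$ that are deterministic or independent of $(X,M)$. Suppose that
\[
\limsup\Big(\sum_{j=0}^k\E q_L(U_{I+j})+\theta\sum_{j=1}^k\E Z_{I+j}\Big)\le W_0<\infty .
\]
Then the vectors $(Z_{I+1},\dots,Z_{I+k};U_I,\dots,U_{I+k})$ are tight, and every limit point is a window with $W\le W_0$.
\end{lem}

\begin{proof}
The $Z$'s are bounded in $L^1$ and the $U$'s in $L^2$. This gives tightness and the uniform integrability of the $U$'s. Apply \eqref{bal} to $F(Z_{I+1},\dots,Z_{I+k})$. The stream $I+j$ has rate $\lambda(1+U_{I+j}/L)$ and changes $F$ by $L^{-1}D_jF+\frac12L^{-2}D_j^2F+O(L^{-3})$. The terms of order $L^{-1}$ cancel because $\sum_jD_j=0$. Multiplying by $L^2/\lambda$ and passing to the limit gives \eqref{win}. The bound on $W$ follows from Fatou's lemma.
\end{proof}

Equation \eqref{win} has no boundary term, although $F$ need not vanish at the boundary of the orthant. The reason is that an empty node has $U_i=-L$, so idleness is too expensive to survive in the limit.

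\section{Structural properties of the optimal policy}\label{sec4}

We first state three properties and then derive the main results from them. For $z\in O=(0,\infty)^k$ write
\[
t_0=0,\qquad t_j=z_1+\dots+z_j,\qquad S=t_k,\qquad z_*=\min_jz_j .
\]
Regard $t_0,\dots,t_{k-1}$ as points on a circle of length $S$, and define
\begin{equation}\label{Delta}
\Delta(z)=\prod_{0\le j<l<k}\sin\frac{\pi(t_l-t_j)}S,\qquad
b_j(z)=\sum_{0\le l<k,\ l\ne j}\frac\pi S\cot\frac{\pi(t_l-t_j)}S .
\end{equation}
Inside expectations, functions of $z$ are evaluated at $Z$.

\begin{property}[energy inequality]\label{p1}
Consider a window of length $k$.

(i) $Z$ has a density $\psi^2$ with $\psi\in H^1_0(O)$. The functions $s_j=D_j\psi/\psi$ satisfy $\sum_{j=0}^k\E[(U_j-s_j)s_j]=0$.

(ii) For $k\ge2$ let $\delta=\sum_{j=0}^k\E U_j^2-\pi^2(k-1)^3/(3(\E S)^2)$. Then
\[
\frac12\sum_{j=1}^{k-1}\E\big[(U_j-s_j)^2+(s_j-b_j)^2\big]\le\delta\le W-(k-1)\pi^2 .
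\]
\end{property}

The \emph{sine process} is the determinantal point process on $\R$ with kernel $K(t,t')=\sin\pi(t-t')/(\pi(t-t'))$. It is the bulk limit of the GUE eigenvalues. Under its Palm measure, label the points $\dots<t_{-1}<t_0=0<t_1<\cdots$ and put $\zeta_j=t_j-t_{j-1}$. Define
\begin{equation}\label{B}
B_j(\zeta)=\sum_{d\ge1}\Big(\frac1{\zeta_{j+1}+\dots+\zeta_{j+d}}-\frac1{\zeta_j+\dots+\zeta_{j-d+1}}\Big).
\end{equation}
The series converges almost surely, as shown in Appendix B.

\begin{property}[uniqueness]\label{p2}
Let $(Z_j,U_j)_{j\in\Z}$ be a stationary sequence such that $(Z_1,\dots,Z_k;U_0,\dots,U_k)$ is a window for every $k$. If $\E U_0^2+\theta\E Z_0\le\pi^2$, then $\E Z_0=1$, $\E U_0^2=\pi^2/3$, the sequence $Z$ has the law of $\zeta$, and $U_j=B_j(Z)$ almost surely.
\end{property}

Next we construct policies. Call a positive $C^1$ probability density $p$ on $O$ \emph{regular} if $|\nabla\log p|\le C(1+1/z_*)$ and $\int(|z|+z_*^{-2})p\,dz<\infty$. For an integer $m$, let $P(x)$ be the probability on $\Z_+^k$ proportional to $p((x_1+m)/L,\dots,(x_k+m)/L)$. Let
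\[
v(x)=\chi(x)P(x),\qquad\chi(x)=\tfrac12\min\{1,(\min\nolimits_jx_j)^+/m\},
\]
with $P=v=0$ outside $\Z_+^k$. A \emph{$p$-block} is a set of $k$ consecutive nodes that, in terms of their own queue lengths $x\in\Z_+^k$, use the rates
\begin{equation}\label{block}
\begin{split}
f_i(x)&=\lambda\,\frac{P(x-e_i)-v(x-e_i)+v(x+e_{i+1}-e_1-e_k)}{P(x)}\quad(1\le i<k),\\
f_k(x)&=\lambda\,\frac{P(x-e_k)}{P(x)} .
\end{split}
\end{equation}

\begin{property}[product form]\label{p3}
For each regular $p$ there is an $m$ such that the following hold for $L\ge m$.

(i) $f_i(x)=0$ if $x_i=0$, and $0<f_i(x)\le\bar\mu$ otherwise.

(ii) A line made of such blocks, possibly different ones, is positive recurrent. Its stationary law is the product of their laws $P$.

(iii) As $L\to\infty$, the cost $\sum_{i=1}^k\E[q_L(U_i)+\theta Z_i]$ of a $p$-block tends to $\sum_{i=1}^k\int(u_i^2+\theta z_i)p\,dz$, where
\[
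u_i=\tfrac12(\partial_{i+1}-\partial_i-\partial_1-\partial_k)\log p\quad(i<k),\qquad u_k=-\partial_k\log p .
\]
\end{property}

Properties \ref{p1}, \ref{p2} and \ref{p3} are proved in Appendices A, B and C.

For $k\ge5$ put $\ell=k^{1/3}$ and
\begin{equation}\label{trial}
p_k(z)\ \propto\ z_1^2z_k^2\,e^{-(z_1+z_k)/\ell}\;e^{-(z_2+\dots+z_{k-1})}\,\Delta(z_2,\dots,z_{k-1})^2 ,
\end{equation}
where $\Delta$ is taken in dimension $k-2$. The two end queues are long, and they shield the others from the Poisson streams that enter and leave the block. The \emph{$k$-block policy} divides the line into $p_k$-blocks. Each of the remaining nodes, of which there are fewer than $k$, forms a block of length one with density $z^2e^{-z}/2$.

\begin{thm}\label{thm1}
Under Assumption A, as $n\to\infty$ and $h\to0$, we have $J^*\to\pi^2$. That is,
\begin{equation}\label{main}
\frac{g^*}n-c(\lambda)\sim\frac32\Big(\frac{\pi^2\kappa\lambda^2}3\Big)^{1/3}h^{2/3}.
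\end{equation}
For fixed $k\ge5$, the $k$-block policy has $\limsup J\le\pi^2+Ck^{-2/3}$ with an absolute constant $C$.
\end{thm}

\begin{proof}
For the lower bound, take steady states with $J\to J_\infty<\infty$ along a subsequence, and fix $k\ge2$. The line contains $\lfloor n/(k+1)\rfloor$ disjoint groups of $k+1$ consecutive nodes. Lemma \ref{lem1}, applied to the cheapest group, gives a window with
\begin{equation}\label{cheap}
W\le(k+1)J_\infty .
\end{equation}
Property \ref{p1}(ii) gives $W\ge(k-1)\pi^2$. Since $k$ is arbitrary, $J_\infty\ge\pi^2$.

For the upper bound, we show at the end of Appendix C that $p_k$ is regular and that its limiting cost in Property \ref{p3}(iii) is $\pi^2k+O(k^{1/3})$. The leftover nodes have bounded cost. By Property \ref{p3}(ii), the $k$-block policy has $\limsup J\le\pi^2+Ck^{-2/3}$. Letting $k\to\infty$ gives $\limsup J^*\le\pi^2$.
\end{proof}

A sequence of policies is \emph{asymptotically optimal} if its costs satisfy \eqref{main} in place of $g^*$. Exactly optimal policies are an example. The next theorem shows that all such sequences look alike at a typical node.

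\begin{thm}\label{thm2}
Under Assumption A, let $(X,M)$ be steady states of asymptotically optimal policies as $n\to\infty$ and $h\to0$. Let $I$ be uniform on $\{1,\dots,n\}$ and independent of $(X,M)$. Then $\E X_I\sim L$, and
\[
\Big(\frac{X_{I+j}}L,\ \frac{L(M_{I+j}-\lambda)}\lambda\Big)_{j\in\Z}\ \Longrightarrow\ \big(\zeta_j,B_j(\zeta)\big)_{j\in\Z}
\]
in finite-dimensional distributions. In particular, let $M^{[R]}_i$ be the right side of \eqref{rule} at $x=X$, with the sum restricted to $d\le R$. Then for every $\varepsilon>0$,
\[
\lim_{R\to\infty}\ \limsup_{n\to\infty,\,h\to0}\ \mathbb P\big(|M_I-M^{[R]}_I|>\varepsilon/L\big)=0 .
\]
Entries with an index outside $\{1,\dots,n\}$, and fractions with denominator $0$, are read as $0$.
\end{thm}

\begin{proof}
We have $\limsup J\le\pi^2$, so by \eqref{J} the sequences $(Z_{I+j},U_{I+j})_{j\in\Z}$ are tight in the product topology. A shift changes their law by $O(1/n)$ in total variation. Hence every limit point is stationary. Its finite stretches are windows by Lemma \ref{lem1}, and $\E U_0^2+\theta\E Z_0\le\pi^2$ by Fatou's lemma. Property \ref{p2} identifies the limit.

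It follows that $\liminf\E q_L(U_I)\ge\pi^2/3$ and $\liminf\E Z_I\ge1$. Together with $\limsup J\le\pi^2$, this gives $\E Z_I\to1$. Finally, $L(M_I-M_I^{[R]})/\lambda$ converges in law to the tail $\sum_{d>R}$ of the series for $B_0$, and this tail tends to $0$ almost surely.
\end{proof}

We now measure the value of information. Let $-A_1=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and put
\[
\gamma=A_1\Big(\frac4{3\pi}\Big)^{2/3}=1.3204\ldots .
\]

\begin{thm}\label{thm3}
Under Assumption A, as $n\to\infty$ and $h\to0$, the following hold.

(i) $\dfrac{g^{(0)}-nc(\lambda)}{g^*-nc(\lambda)}\to\gamma$.

(ii) There is an absolute constant $C$ such that, for every fixed $r\ge0$, all limit points of $\dfrac{g^{(r)}-g^*}{g^*-nc(\lambda)}$ lie in $\big[C^{-1}(r+1)^{-2},\ C(r+1)^{-2/3}\big]$.
\end{thm}

\begin{proof}
For part (i) we show that $J^{(0)}\to\gamma\pi^2$, which is a one-node computation. Under a policy of radius $0$, irreducibility forces $f_i(y)>0$ for $y\ge1$. The Jackson measure $\prod_i\prod_{y=1}^{x_i}\lambda/f_i(y)$ is invariant (Kelly, 1979), so it is proportional to the stationary law. Thus each $(X_i,f_i(X_i))$ is a steady state of the line with one node.

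By Lemma \ref{lem1} with $I=0$, a limit of such steady states with bounded $J$ is a window with $k=1$ and $U_0=0$. Here $s_0=-s_1=\psi'/\psi$, so Property \ref{p1}(i) reads $\E U_1s_1=2\E s_1^2$. By the Cauchy--Schwarz inequality $\E U_1^2\ge4\E s_1^2$, and therefore
\[
W\ge\int_0^\infty(4\psi'^2+\theta z\psi^2)\,dz\ge A_1(4\theta^2)^{1/3}=\gamma\pi^2 .
\]
The last bound is the lowest Dirichlet eigenvalue of $-4\,d^2/dz^2+\theta z$. Its eigenfunction is $\psi_0(z)=\mathrm{Ai}((\theta/4)^{1/3}z-A_1)$.

Conversely, continue $\log\psi_0^2$ by its tangent line beyond a large $R$, and normalize. This gives a regular density $p$. By Property \ref{p3} with $k=1$, a policy of radius $0$ has limiting cost $\int((p'/p)^2+\theta z)p\,dz$. This tends to $\gamma\pi^2$ as $R\to\infty$. Theorem \ref{thm1} now gives (i).

In part (ii) the ratio equals $J^{(r)}/J^*-1$. The $(r+1)$-block policy has radius $r$, which gives the upper bound for $r\ge4$. For $r<4$ the upper bound follows from (i). The lower bound is proved in Appendix D.
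\end{proof}

\begin{rmk}
Theorems \ref{thm1} and \ref{thm2} give the sharp constant in the square-root law for a long line. Limit the mean resource cost per node to $c(\lambda)+\varepsilon$, and choose $h$ with $hL/2=\varepsilon$. By \eqref{main}, the mean queue length is at least $(1-o(1))L$. Asymptotically optimal policies for a slightly smaller $h$ meet the budget, and their mean queue length exceeds $L$ by an arbitrarily small fraction. By Little's law, the least mean sojourn time per node is asymptotic to $\pi\sqrt{\kappa/(6\varepsilon)}$ as $n\to\infty$ and $\varepsilon\to0$.
\end{rmk}

\section{Conclusion}\label{sec5}

For a long line of identical nodes with a small holding cost, we have determined the optimal cost, the optimal service rates and the law of the queue lengths to leading order. Under Assumption A, the resource cost affects the rates and the queue lengths only through the scale $L$. No fixed information radius is enough to reach the optimum. The results are asymptotic, and they give no formula for fixed $n$ or fixed $h$. Three questions remain open.

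(i) The exponents in Theorem \ref{thm3}(ii) do not match. We expect $r^{-2}$ to be the true order, since the loss $r^{-2/3}$ comes from the end queues of our blocks.

(ii) We expect the same limit for general service times with finite variance. Our upper bound, however, relies on a product form that needs exponential service.

(iii) Liu et al.\ (2015) also propose a pool of resource shared by the nodes. Remark 1 treats a budget that must be met on average, but not one that must be met at every instant.

\section*{Appendix A}

\begin{proof}[Proof of Property \ref{p1}]
(i) We use the following theorem of Bogachev and R\"ockner (1995); see also Bogachev et al.\ (2015, Section 3.1). Let $\varrho$ be a probability measure on a Euclidean space, and let $\beta\in L^2(\varrho)$ be a vector field with $\int(\nabla^2F+\beta\cdot\nabla F)\,d\varrho=0$ for all $F\in C_c^\infty$, where $\nabla^2$ is the Laplacian. Then $\varrho$ has a density $\psi^2$ with $\psi\in H^1$, and $2\nabla\psi/\psi$ is the orthogonal projection of $\beta$ onto the closure of $\{\nabla F:F\in C_c^\infty\}$ in $L^2(\varrho)$.

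Identify $\R^k$ with the hyperplane $\{y\in\R^{k+1}:y_0+\dots+y_k=0\}$ through $z_j=y_{j-1}-y_j$. The gradient on the hyperplane is $(D_0,\dots,D_k)$, and the Laplacian is $\sum_jD_j^2$. By \eqref{win}, the theorem applies with $\beta$ equal to the projection of $2\E[U\mid Z]$ onto the hyperplane. This gives $\psi\in H^1(\R^k)$ and the orthogonality relation. Since $\psi$ vanishes outside the closure of the convex set $O$, we have $\psi\in H_0^1(O)$.

We record two consequences. Hardy's inequality on lines in the direction of $D_j$ gives
\begin{equation}\label{hardy}
\E Z_j^{-2}\le4\E s_j^2\qquad(1\le j\le k).
\end{equation}
Next, let $G\in C^1(O)$ satisfy $|G|\le C(1+1/z_*)$ and $|\nabla G|\le C(1+1/z_*)^2$. Then
\begin{equation}\label{ibp}
\E D_jG=-2\E[s_jG]\qquad(0\le j\le k).
\end{equation}
Indeed, this is clear for $\psi\in C_c^\infty(O)$, and by Hardy's inequality both sides are continuous in $\psi\in H^1_0(O)$. The functions $b_j$ satisfy these bounds, because $S\sin(\pi|t_l-t_j|/S)\ge2z_*$.

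(ii) Let $N=k-1$, $T=\sum_{j=1}^N\E s_j^2$ and $\tau=\pi^2N^3/(3(\E S)^2)$. The inequality $2y+y^{-2}\ge3$ at $y=\E S/N$ gives $\theta\E S+\tau\ge N\pi^2$. This is the upper bound on $\delta$. By (i),
\begin{equation}\label{split}
\delta=\sum_{j=0}^k\E(U_j-s_j)^2+\E s_0^2+\E s_k^2+(T-\tau).
\end{equation}

\emph{Step 1: $T\ge\tau$.} In the coordinates $(t_1,\dots,t_N,S)$ we have $D_j=-\partial/\partial t_j$ for $1\le j\le N$. For almost every $S$, the function $\psi(\cdot,S)$ lies in $H_0^1$ of the simplex $0<t_1<\dots<t_N<S$. Extend it antisymmetrically to $[0,S]^N$ and by zero to $\R^N$, and normalize it in $L^2$. This gives a random function $\Psi=\Psi_S\in H^1(\R^N)$ with $\E\|\nabla\Psi\|^2=T$. Its square is the symmetrized conditional density of $t_1,\dots,t_N$ given $S$.

For $w\in L^2(\R)$, let $\an(w)$ be the fermionic annihilation operator, so that $\an(w)\Psi=\sqrt N\int\overline{w(t)}\Psi(t,\cdot)\,dt$. These operators anticommute with one another, and
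\begin{equation}\label{car}
\an(w)\an^*(w')+\an^*(w')\an(w)=\langle w,w'\rangle,\qquad\|\an(w)\|\le\|w\|
\end{equation}
(Bratteli and Robinson, 1997, Section 5.2). Define
\[
\nu_k(\xi)=k^{-1}\E\|\an(w_\xi)\Psi\|^2,\qquad w_\xi(t)=e^{i\xi t}1_{[0,S]}(t).
\]
By \eqref{car}, $0\le\nu_k\le\E S/k$. By Plancherel's theorem, $\int\nu_k\,d\xi/2\pi=N/k$ and $\int\xi^2\nu_k\,d\xi/2\pi=T/k$. With $\xi_0=\pi N/\E S$, it follows that
\begin{equation}\label{bath}
\frac{T-\tau}k=\int(\xi^2-\xi_0^2)\Big(\nu_k(\xi)-\frac{\E S}k1_{[-\xi_0,\xi_0]}(\xi)\Big)\frac{d\xi}{2\pi}.
\end{equation}
The integrand is nonnegative, so $T\ge\tau$.

\emph{Step 2: comparison with $b_j$.} Put $\tilde D_0=D_0+D_k$ and $\tilde s_0=s_0+s_k$. For $1\le j<k$ put $\tilde D_j=D_j$ and $\tilde s_j=s_j$. Up to a rotation, $\tilde D_j$ moves the point $t_j$ backwards on the circle and fixes $S$ and the other points. Hence, for $l\ne j$,
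\begin{equation}\label{H}
\begin{gathered}
b_j=\tilde D_j\log\Delta,\qquad\tilde D_lb_j=H_{jl},\qquad\tilde D_jb_j=-\sum_{l\ne j}H_{jl},\\
\text{where}\quad H_{jl}=\frac{(\pi/S)^2}{\sin^2(\pi(t_l-t_j)/S)} .
\end{gathered}
\end{equation}
By Vandermonde's formula, $\Delta$ is a constant multiple of the determinant with entries $\exp(2\pi i(l-\frac{k-1}2)t_j/S)$, $0\le j,l<k$. Since $\sum_l(l-\frac{k-1}2)^2=k(k^2-1)/12$,
\begin{equation}\label{eig}
\sum_{j=0}^{k-1}(\tilde D_jb_j+b_j^2)=\frac1\Delta\sum_{j=0}^{k-1}\tilde D_j^2\Delta=-\frac{\pi^2k(k^2-1)}{3S^2}.
\end{equation}
Using \eqref{ibp}, \eqref{eig} and Jensen's inequality, we obtain
\begin{align*}
\sum_{j=0}^{k-1}\E(\tilde s_j-b_j)^2&=T+\E(s_0+s_k)^2-\frac{\pi^2k(k^2-1)}3\E S^{-2}\\
&\le T-\tau+2\E s_0^2+2\E s_k^2 .
\end{align*}
Adding $\sum_{j=1}^{k-1}\E(U_j-s_j)^2$ to the right side gives at most $2\delta$, by \eqref{split} and Step 1.
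\end{proof}

\section*{Appendix B}

\begin{proof}[Proof of Property \ref{p2}]
We apply Appendix A to the window of length $k$ and let $k\to\infty$. From $\delta\ge0$ we get $\E U_0^2\ge\pi^2/(3(\E Z_0)^2)$. Since $2y+y^{-2}>3$ for $y\ne1$, the hypothesis forces $\E Z_0=1$ and $\E U_0^2=\pi^2/3$. Thus $\E S=k$, and for all $k\ge2$
\begin{equation}\label{bounded}
T-\tau\le\delta\le W-(k-1)\pi^2=4\pi^2/3 .
\end{equation}
Also $0\le\nu_k\le1$ and $\xi_0\to\pi$. So \eqref{bath} shows that $\nu_k\to1_{[-\pi,\pi]}$ in $L^1(\R)$. Recall that $K$ is the orthogonal projection of $L^2(\R)$ onto the frequencies in $[-\pi,\pi]$.

\emph{Step 1: fermionic moments.} Let $\Psi^u(t_1,\dots,t_N)=\Psi(t_1+u,\dots,t_N+u)$. For an operator $A$ on the fermionic Fock space, put
\[
\omega_k(A)=\frac1k\,\E\int_0^S\langle\Psi^u,A\Psi^u\rangle\,du .
\]
This functional is positive, and $\omega_k(1)=1$. By Plancherel's theorem in $u$,
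\[
\frac1k\,\E\int_\R\|\an(w)\Psi^u\|^2du=\int|\hat w(\xi)|^2\nu_k(\xi)\frac{d\xi}{2\pi}.
\]
If $w$ is supported in $[-R,R]$, the values $u\notin[0,S]$ contribute at most $2R\|w\|^2/k$. Hence
\begin{equation}\label{two}
\omega_k(\an^*(w)\an(w))\to\langle w,Kw\rangle .
\end{equation}
By \eqref{car}, this extends to all $w\in L^2(\R)$.

Call an operator \emph{null} if it is $\an(w)$ with $Kw=0$, or $\an^*(w)$ with $Kw=w$. By \eqref{car} and \eqref{two}, $\omega_k(A^*A)\to0$ for every null $A$. Split each $w$ as $Kw+(1-K)w$. The anticommutation relations then write any polynomial in the $\an$'s and $\an^*$'s as a scalar plus monomials that end with a null operator or begin with the adjoint of one. By the Cauchy--Schwarz inequality, $\omega_k$ of each such monomial tends to $0$. The scalar is given by Wick's rule, so
\begin{equation}\label{wick}
\omega_k\big(\an^*(w_1)\cdots\an^*(w_d)\an(w_d)\cdots\an(w_1)\big)\to\det\big[\langle w_i,Kw_j\rangle\big]_{i,j\le d}.
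\end{equation}

\emph{Step 2: generating functionals.} Let $\eta:\R\to[0,1]$ be continuous with compact support. The operator $\eta K\eta$ is positive and has trace $\int\eta^2$. Take an orthonormal basis $(\phi_l)$ of $L^2(\R)$, and put $w_l=\eta\phi_l$ and $Q_m=\sum_{l\le m}w_l\langle w_l,\cdot\rangle$. Then $0\le Q_m\le\eta^2\le1$.

On $N$ particles, write $\Gamma(A)=A^{\otimes N}$, and let $d\Gamma(A)$ be the sum of the copies of $A$ acting on one variable each. Expanding the tensor product gives
\[
\Gamma(1-Q_m)=\sum_{d=0}^m(-1)^d\sum_{l_1<\dots<l_d\le m}\an^*(w_{l_1})\cdots\an^*(w_{l_d})\an(w_{l_d})\cdots\an(w_{l_1}).
\]
By \eqref{wick}, $\omega_k(\Gamma(1-Q_m))\to\det[\langle\phi_i,(1-\eta K\eta)\phi_j\rangle]_{i,j\le m}$. As $m\to\infty$, this tends to the Fredholm determinant $\det(1-\eta K\eta)$.

Replacing the tensor factors one at a time gives
\[
0\le\Gamma(1-Q_m)-\Gamma(1-\eta^2)\le d\Gamma(\eta^2-Q_m)=d\Gamma(\eta^2)-\sum_{l\le m}\an^*(w_l)\an(w_l).
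\]
Moreover $\omega_k(d\Gamma(\eta^2))=k^{-1}\E\int_0^S\sum_{j=1}^N\eta^2(t_j-u)\,du\le\int\eta^2$. By \eqref{two}, $\omega_k$ of the right side therefore has upper limit at most $\sum_{l>m}\langle\phi_l,\eta K\eta\phi_l\rangle$. This tends to $0$ as $m\to\infty$. We conclude that
\begin{equation}\label{gen}
\frac1k\,\E\int_0^S\prod_{j=1}^{k-1}\big(1-\eta^2(t_j-u)\big)du=\omega_k(\Gamma(1-\eta^2))\to\det(1-\eta K\eta).
\end{equation}

\emph{Step 3: the law of $Z$.} Define $t_j$ for all $j\in\Z$ by $t_0=0$ and $t_j-t_{j-1}=Z_j$. The $Z_j$ are stationary with mean $1$, and they are positive because they have densities. By the Palm correspondence (Daley and Vere-Jones, 2008, Section 13.3), they are the Palm gaps of a stationary simple point process $\Xi$. For every $k$, this process satisfies
\[
\E\prod_{t\in\Xi}(1-\eta^2(t))=\frac1k\,\E\int_0^{t_k}\prod_{j\in\Z}\big(1-\eta^2(t_j-u)\big)du .
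\]
The integrand agrees with that of \eqref{gen} unless $u$ is within a fixed distance of $0$ or $t_k$. So the left side equals $\det(1-\eta K\eta)$ for every $\eta$. Hence $\Xi$ is the sine process, and $Z$ has the law of $\zeta$.

\emph{Step 4: the rates.} Under the Palm measure, the nonzero points are determinantal with the Hermitian kernel $K(t,t')-K(t,0)K(0,t')$ (Shirai and Takahashi, 2003). Their number in $(0,t]$ is therefore distributed as a sum of independent Bernoulli variables (Hough et al., 2006), and its mean lies in $[t-\frac12,t]$. The same holds for $[-t,0)$. Bernstein's inequality and the Borel--Cantelli lemma give, almost surely,
\begin{equation}\label{rigid}
t_d=d+O(|d|^{2/3})\qquad(d\to\pm\infty).
\end{equation}
So the terms of $B_0=\sum_{d\ge1}(1/t_d+1/t_{-d})$ are $O(d^{-4/3})$, and the series converges.

By Property \ref{p1}(ii) and \eqref{bounded}, $\sum_{j=1}^{k-1}\E(U_j-b_j)^2\le16\pi^2/3$. Hence there are indices $j_k$ with $|j_k-k/2|\le\sqrt k$ and $\E(U_{j_k}-b_{j_k})^2\to0$. By stationarity, $U_0$ is the $L^2$ limit of
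\[
\sum_{-j_k\le l<k-j_k,\ l\ne0}\varphi_k(t_l),\qquad\varphi_k(t)=\frac\pi{S_k}\cot\frac{\pi t}{S_k},\quad S_k=t_{k-j_k}-t_{-j_k}.
\]
By \eqref{rigid}, almost surely all these $t_l$ satisfy $|t_l|\le2S_k/3$ for large $k$. In that range $\varphi_k$ is odd, $|\varphi_k(t)|\le C/|t|$ and $|\varphi_k'(t)|\le C/t^2$.

Pair the terms $l=d$ and $l=-d$. Each pair is $O(d^{-4/3})$ uniformly in large $k$, and it tends to $1/t_d+1/t_{-d}$. There are $O(\sqrt k)$ unpaired terms, each of size $O(1/k)$. So the sum tends almost surely to $B_0(Z)$, and $U_0=B_0(Z)$. Stationarity gives the result for all $j$.
\end{proof}

\section*{Appendix C}

\begin{proof}[Proof of Property \ref{p3}]
(i) Write $z_j=(x_j+m)/L$, and let $L\ge m\ge4$. If $x,x'\in\Z_+^k$ differ by at most $1$ in each coordinate, regularity gives
\begin{equation}\label{ratio}
\Big|\log\frac{P(x')}{P(x)}\Big|\le\frac CL\Big(1+\frac1{z_*}\Big)\le\frac{2C}m,
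\end{equation}
where $C$ does not depend on $m$ or $L$. The same bound holds for the oscillation of $\log p$ on the cell $z+[0,1/L)^k$. In particular $P$ is well defined and has a finite mean.

Let $x'=x+e_{i+1}-e_1-e_k$. If $x_i=0$, then $P(x-e_i)=v(x-e_i)=0$, and $v(x')=0$ because $x'_i\le0$. So $f_i(x)=0$. If $x_i\ge1$, then \eqref{ratio} gives, for $i<k$,
\[
f_i(x)/\lambda=1-\chi(x-e_i)+\chi(x')+O(1/m)=1+O(1/m).
\]
This also covers $x'\notin\Z_+^k$, where $\chi(x')=0$. The rate $f_k$ is treated in the same way. We fix $m$ so large that these rates lie in $(0,\bar\mu]$.

(ii) Let $X$ have law $P$ and let $F$ be bounded. From \eqref{block},
\begin{equation}\label{out}
\E[f_k(X)F(X-e_k)]=\lambda\E F(X).
\end{equation}
For $i<k$, since $v(y)>0$ only if all $y_j\ge1$,
\begin{multline*}
\E\big[f_i(X)(F(X+d_i)-F(X))\big]=\lambda\sum_y(P-v)(y)\big[F(y+e_{i+1})-F(y+e_i)\big]\\
+\lambda\sum_yv(y)\big[F(y+e_1+e_k-e_i)-F(y+e_1+e_k-e_{i+1})\big].
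\end{multline*}
Summed over $1\le i<k$, both brackets telescope to $F(y+e_k)-F(y+e_1)$. The total is $\lambda\E[F(X+e_k)-F(X+e_1)]$.

Now give the whole line the product law, and consider the block of nodes $j,\dots,l$ in \eqref{bal}. Conditioning on the other blocks, we see that its nodes $j,\dots,l-1$ contribute $\lambda\E[F(X+e_l)-F(X+e_j)]$. By \eqref{out}, node $l$ contributes $\lambda\E[F(X+e_{l+1})-F(X+e_l)]$. The sum over all blocks is $\lambda\E[F(X)-F(X+e_1)]$, which cancels the arrival term. So the product law is stationary. By (i) the chain is irreducible with bounded rates, and hence it is positive recurrent.

(iii) If $\min_jx_j>m$, then $\chi=\frac12$ at the points that occur in \eqref{block}. In that case \eqref{ratio} gives $|U_i|\le C(1+1/z_*)$, and a first-order expansion shows that $U_i\to u_i(z)$ uniformly on compact subsets of $O$. If $\min_jx_j\le m$, then $z_*\le2m/L$ and $|U_i|\le CL$. So the same bound on $U_i$ holds, with a constant that depends on the fixed $m$.

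Consider the step function that equals $p(z)$ on each cell $z+[0,1/L)^k$ and vanishes elsewhere. It is at most $Cp$, and it converges to $p$ pointwise on $O$. Since $q_L(u)\le Cu^2$ and $p$ is regular, (iii) follows by dominated convergence.
\end{proof}

\begin{proof}[The cost of the density $p_k$ in Theorem \ref{thm1}]
Here let $N=k-2\ge3$ and $y=(z_2,\dots,z_{k-1})$. Form $t_j,S,\Delta,b_j,H_{jl}$ from $y$, and let $\E$ refer to $p_k$. The variables $z_1,y,z_k$ are independent, and $y$ has density $\tilde p\propto e^{-S}\Delta^2$. This density is invariant under cyclic shifts of $y$. Since $\Delta$ is homogeneous of degree $0$, $S$ has the gamma law of shape $N$. Thus $\E S=N$ and $\E S^{-2}=1/((N-1)(N-2))$.

With constants depending on $N$, we have $\Delta\le\pi y_*/S$, $|\nabla\Delta|\le C/S$ and $|\nabla\log\Delta|\le C/y_*$. The function $e^{-S}S^{-2}$ is integrable for $N\ge3$. Hence $p_k$ is regular, $\sqrt{\tilde p}\in H_0^1$, and \eqref{ibp} applies to $\tilde p$. From now on all constants are absolute.

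By \eqref{ibp} and \eqref{H}, $2\E b_j^2=-\E\tilde D_jb_j=\sum_{l\ne j}\E H_{jl}$. Together with \eqref{eig}, cyclic invariance and $H_{01}\ge y_1^{-2}$, this gives
\[
\E b_j^2=\frac{\pi^2}3\cdot\frac{N+1}{N-2},\qquad\E y_j^{-2}\le C .
\]
By convexity, for any positive numbers $x_1,\dots,x_d$,
\begin{equation}\label{jensen}
(x_1+\dots+x_d)^{-2}\le d^{-3}(x_1^{-2}+\dots+x_d^{-2}).
\end{equation}

The derivative $\partial/\partial y_N$ changes $S$ and none of $t_0,\dots,t_{N-1}$. For $j<l$ and $\alpha=\pi(t_l-t_j)/S\in(0,\pi)$,
\[
\Big|\frac{\partial^2}{\partial S^2}\log\sin\alpha\Big|=\frac1{S^2}\Big|2\alpha\cot\alpha-\frac{\alpha^2}{\sin^2\alpha}\Big|\le\frac C{(S-t_l+t_j)^2}.
\]
For each $d<N$ there are $d$ pairs $(j,l)$ for which $S-t_l+t_j$ is a sum of $d$ coordinates of $y$. By \eqref{ibp} and \eqref{jensen},
\[
\E\Big(\frac{\partial\log\tilde p}{\partial y_N}\Big)^2=-\E\frac{\partial^2\log\tilde p}{\partial y_N^2}\le C\sum_{d<N}\frac d{d^2}\le C\log k .
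\]
By cyclic invariance, the same bound holds for $y_1$.

For $j\in\{1,k\}$, the variable $\beta_j=\partial_j\log p_k=2/z_j-1/\ell$ has mean $0$ and variance $\ell^{-2}$, and $\E z_j=3\ell$. For $2\le i\le k-2$ we have $u_i=b_{i-1}(y)-(\beta_1+\beta_k)/2$. The remaining three functions $u_1,u_{k-1},u_k$ have second moments $O(\log k)$. The limiting cost is therefore
\[
(N-1)\Big(\frac{\pi^2}3\cdot\frac{N+1}{N-2}+\frac1{2\ell^2}\Big)+O(\log k)+\theta(N+6\ell)=\pi^2k+O(k^{1/3}).\qedhere
\]
\end{proof}

\section*{Appendix D}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm3}(ii)]
Let $\rho=r+1$. Suppose that $\liminf J^{(r)}<\pi^2+\varepsilon$ for some $\varepsilon\in(0,1]$. It suffices to show that $\varepsilon\ge1/(C\rho^2)$ with $C$ absolute.

Fix $k\ge\max\{8\rho,21/\varepsilon\}$. As in \eqref{cheap}, a sequence of policies of radius $r$, observed at deterministic positions, gives a window with $W\le(k+1)(\pi^2+\varepsilon)$. By Property \ref{p1} and \eqref{hardy}, with $C$ absolute,
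\begin{equation}\label{apriori}
\delta\le2k\varepsilon,\qquad\E S\le Ck,\qquad\sum_{l=1}^k\E Z_l^{-2}\le Ck .
\end{equation}
Let $\mathcal I=\{\rho,\dots,k-3\rho\}$. This set has at least $k/2$ elements.

\emph{Step 1: the information constraint survives in the limit.} We claim that, for $j\in\mathcal I$, $\E[U_j\mid Z]$ is a function of $Z_{j-r},\dots,Z_{j+r}$. Weak convergence alone does not give this, because the fine structure of the queue lengths might carry information about distant queues.

Before the limit, number the $k$ queues and $k+1$ streams as in the window, and let $P$ be the law of these queue lengths. Apply \eqref{bal} to $F=\frac12\log(P+\epsilon')$ with $\epsilon'>0$. For $y\ge0$ and $t>0$,
\[
y\log t\le t-1+(y\log y-y+1)\le t-1+(y-1)^2 .
\]
Use this with $y=M_j/\lambda$ and $t=e^{F(X+d_j)-F(X)}$, and let $\epsilon'\to0$. By dominated convergence, $\E t\to\sum_x\sqrt{P(x)P(x+d_j)}$. We obtain
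\[
\frac12\sum_{j=0}^k\big\|\sqrt{P(\cdot+d_j)}-\sqrt P\big\|_2^2\le L^{-2}\sum_{j=0}^k\E U_j^2=O(L^{-2}).
\]
Since $e_l=d_0+\dots+d_{l-1}$, it follows that $\|P(\cdot+e_l)-P\|_1=O(1/L)$. So the densities $L^kP(\lfloor Lz\rfloor)$ have uniformly bounded variation. They are also tight, hence relatively compact in $L^1$, and so they converge to $\psi^2$ in $L^1$.

Let $u_L(z)$ be the value of $U_j$ in the state $\lfloor Lz\rfloor$, and let $\phi$ be bounded and continuous. For bounded continuous $G$, the $L^1$ convergence gives $\int\phi(u_L)G\psi^2dz\to\E[\phi(U_j)G(Z)]$, where the right side refers to the limit window. Thus $\phi(u_L)\to\E[\phi(U_j)\mid Z]$ weakly in $L^2(\psi^2dz)$. Each $\phi(u_L)$ is a function of $z_{j-r},\dots,z_{j+r}$, and such functions form a weakly closed subspace. Letting $\phi$ run through truncations of the identity proves the claim.

\emph{Step 2: a test direction.} For $j\in\mathcal I$ and $0\le l<k$, let $a_l=(1-|l-j-2\rho|/\rho)^+$. These weights sum to $\rho$ and vanish unless $j+\rho<l<j+3\rho$. Put
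\[
V=\sum_la_lD_l,\quad\sigma=\sum_la_ls_l,\quad\beta=\sum_la_lb_l,\quad Q=\sum_{l<l'}(a_l-a_{l'})^2\,\E H_{ll'} .
\]
Write $\|\cdot\|$ for the $L^2$ norm of a random variable. We show that some $j\in\mathcal I$ satisfies
\begin{equation}\label{good}
\|U_j-b_j\|^2\le C\varepsilon,\quad\|\sigma-\beta\|^2\le C\rho^2\varepsilon,\quad\E(t_{j+3\rho}-t_j)\le C\rho,\quad Q\le C .
\end{equation}
By Markov's inequality, it is enough to prove each bound on average over $j$. The first three follow from \eqref{apriori}, Property \ref{p1}(ii) and the inequality $(\sigma-\beta)^2\le\rho\sum_la_l(s_l-b_l)^2$.

For the fourth, consider a pair $l,l'$ at distance $d$ on the cycle $\Z/k\Z$. At most $4\rho$ values of $j$ give $a_l\ne a_{l'}$, and always $|a_l-a_{l'}|\le\min\{1,d/\rho\}$. The points $t_l,t_{l'}$ cut the circle into two arcs, each made of at least $d$ gaps. The quantity $H_{ll'}$ is at most $\pi^2/4$ times the sum of the inverse squares of their lengths. By \eqref{jensen} and \eqref{apriori}, the sum of $\E H_{ll'}$ over all pairs at distance $d$ is at most $Ck/d^2$. Hence
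\[
\sum_{j\in\mathcal I}Q\le Ck\sum_{d\ge1}\frac\rho{d^2}\min\Big\{1,\frac{d^2}{\rho^2}\Big\}\le Ck .
\]

\emph{Step 3: conclusion.} Fix $j$ as in \eqref{good}. By \eqref{ibp} and \eqref{H}, $2\E[\sigma\beta]=-\E V\beta=Q$. So $\|\sigma\|^2\le Q/2+\|\sigma\|\|\sigma-\beta\|$, which gives $\|\sigma\|\le C(1+\rho\sqrt\varepsilon)$.

If $G$ is a smooth compactly supported function of $z_{j-r},\dots,z_{j+r}$, then $VG=0$, and \eqref{ibp} gives $\E[G\sigma]=0$. By density and Step 1, $\E[U_j\sigma]=0$. Using $H_{jl}\ge(t_l-t_j)^{-2}$ and Jensen's inequality, we find
\[
2\E[(U_j-b_j)\sigma]=\E Vb_j=\sum_la_l\E H_{jl}\ge\frac\rho{(\E(t_{j+3\rho}-t_j))^2}\ge\frac1{C\rho}.
\]
The left side is at most $C\sqrt\varepsilon\,(1+\rho\sqrt\varepsilon)$. Hence $\rho\sqrt\varepsilon\ge1/C$, as required.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{-2em}\setlength{\leftskip}{2em}\setlength{\parskip}{2pt}

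\noindent\hspace*{-2em}Ata, B., Harrison, J.M., Si, N. (2023). Drift control of high-dimensional RBM: a computational method based on neural networks. arXiv:2309.11651.

Baik, J., Borodin, A., Deift, P., Suidan, T. (2006). A model for the bus system in Cuernavaca (Mexico). \emph{J. Phys. A} 39, 8965--8975.

Berry, R.A., Gallager, R.G. (2002). Communication over fading channels with delay constraints. \emph{IEEE Trans. Inform. Theory} 48, 1135--1149.

Bogachev, V.I., Krylov, N.V., R\"ockner, M., Shaposhnikov, S.V. (2015). \emph{Fokker--Planck--Kolmogorov Equations}. American Mathematical Society.

Bogachev, V.I., R\"ockner, M. (1995). Regularity of invariant measures on finite and infinite dimensional spaces and applications. \emph{J. Funct. Anal.} 133, 168--223.

Bratteli, O., Robinson, D.W. (1997). \emph{Operator Algebras and Quantum Statistical Mechanics 2}, 2nd ed. Springer.

Carmona, R., Cerenzia, M., Palmer, A.Z. (2020). The Dyson and Coulomb games. \emph{Ann. Henri Poincar\'e} 21; arXiv:1808.02464.

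Daley, D.J., Vere-Jones, D. (2008). \emph{An Introduction to the Theory of Point Processes}, Vol. II, 2nd ed. Springer.

Donsker, M.D., Varadhan, S.R.S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. \emph{Comm. Pure Appl. Math.} 28, 1--47.

Dyson, F.J. (1962). A Brownian-motion model for the eigenvalues of a random matrix. \emph{J. Math. Phys.} 3, 1191--1198.

Erbar, M., Huesmann, M., Lebl\'e, T. (2021). The one-dimensional log-gas free energy has a unique minimizer. \emph{Comm. Pure Appl. Math.} 74; arXiv:1812.06929.

George, J.M., Harrison, J.M. (2001). Dynamic control of a queue with adjustable service rate. \emph{Oper. Res.} 49, 720--731.

Girardeau, M. (1960). Relationship between systems of impenetrable bosons and fermions in one dimension. \emph{J. Math. Phys.} 1, 516--523.

Holland, C.J. (1977). A new energy characterization of the smallest eigenvalue of the Schr\"odinger equation. \emph{Comm. Pure Appl. Math.} 30, 755--765.

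Hough, J.B., Krishnapur, M., Peres, Y., Vir\'ag, B. (2006). Determinantal processes and independence. \emph{Probab. Surv.} 3, 206--229.

Kelly, F.P. (1979). \emph{Reversibility and Stochastic Networks}. Wiley.

Kim, J., Randhawa, R.S. (2018). The value of dynamic pricing in large queueing systems. \emph{Oper. Res.} 66, 409--425.

Li, P., Yau, S.-T. (1983). On the Schr\"odinger equation and the eigenvalue problem. \emph{Comm. Math. Phys.} 88, 309--318.

Liu, Z., Chen, G., Wu, J. (2015). Analysis of the optimal resource allocation for a tandem queueing system. arXiv:1504.01248.

O'Connell, N. (2003). Random matrices, non-colliding processes and queues. \emph{S\'eminaire de Probabilit\'es XXXVI}; arXiv:math/0203176.

Popkov, V., Sch\"utz, G.M., Simon, D. (2010). ASEP on a ring conditioned on enhanced flux. \emph{J. Stat. Mech.} P10007.

Qu, T., Varma, S.M. (2026). Efficiency-reward trade-off in queues with dynamic arrivals. arXiv:2602.00351.

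Rosberg, Z., Varaiya, P., Walrand, J. (1982). Optimal control of service in tandem queues. \emph{IEEE Trans. Automat. Control} 27, 600--610.

Shin, S., Lin, Y., Qu, G., Wierman, A., Anitescu, M. (2023). Near-optimal distributed linear-quadratic regulator for networked systems. \emph{SIAM J. Control Optim.} 61; arXiv:2204.05551.

Shirai, T., Takahashi, Y. (2003). Random point fields associated with certain Fredholm determinants I. \emph{J. Funct. Anal.} 205, 414--463.

Spohn, H. (1987). Interacting Brownian particles: a study of Dyson's model. In \emph{Hydrodynamic Behavior and Interacting Particle Systems}, Springer, 151--179.

Vineeth, B.S., Mukherji, U. (2013). On the optimal tradeoff of average service cost rate, average utility rate, and average delay for the state dependent M/M/1 queue. arXiv:1311.0486.

Weber, R.R., Stidham, S. (1987). Optimal control of service rates in networks of queues. \emph{Adv. Appl. Probab.} 19, 202--218.

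\endgroup
\end{document}
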